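# Polynomial Uniqueness of GAI Utilities for Smooth Rankings over Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which utility functions with a GAI-decomposition of degree at most $k$ can represent the same ordinal ranking. We consider smooth rankings over real-valued variables, such that each indifference class contains an object at which more than $4k^2$ variables have a nonzero marginal effect. We show that all their utility functions of degree at most $k$ are polynomials, of degree less than $2k$, in one common utility function. This fails with $k^2$ variables. If the ranking is also analytic, its utility function of degree at most $k$ is unique up to a positive affine map, unless fixing a bounded number of variables brings the degree down to $k/2$. We also prove an approximate counterpart for Boolean domains with the uniform distribution, when every variable has a small influence on the ranking.

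## 1 INTRODUCTION

A decision-support system usually observes choices between objects, but stores and optimises a utility function. It is therefore important to know how much of this function is determined by the choices. If very different functions explain them equally well, then the values which the system learns, and the interactions between variables which it reports, say little about the user.

For additive utility functions, this question was settled by Debreu [8]. On connected domains with at least two essential variables, a continuous additive representation of a ranking is unique up to a positive affine map. Similar results are known for some particular polynomial models [13, Chapter 7].

Generalised additively independent decompositions (GAI-decompositions) [9, 1, 11] allow sums of tables over up to $k$ variables each, where $k$ is called the degree. Their classical elicitation procedures compare lotteries [11, 4], which fixes the utility scale in advance. The decompositions of a *given* utility function have also been studied [12]. When only sure objects are compared, we know of no general counterpart of Debreu's uniqueness theorem for any $k\ge 2$.

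Bigot, Fargier, Mengin and Zanuttini [2] proposed to take advantage of this indeterminacy. They learn any function of degree at most $k$ which is consistent with the observed comparisons, and they look for a compact one. They also show that a ranking may have several maximally refined decompositions. This raises the question of how much freedom a ranking actually leaves.

We show that for smooth rankings with enough relevant variables, the only freedom is polynomial. If more than $4k^2$ variables have a nonzero marginal effect somewhere in each indifference class, then all utility functions of degree at most $k$ have the form $P(r)$, where $r$ is one fixed utility function and $P$ is a polynomial of degree less than $2k$. No regularity is required of the tables. The number of variables is optimal up to a factor of $4$, and for $k=2$ we find the exact threshold. For analytic rankings, we then show that affine uniqueness can only fail if the ranking has degree at most $k/2$ once boundedly many variables are fixed. An approximate form of these results holds on Boolean domains, under the uniform distribution and when all influences are small. It gives conditions under which the ordinal learner of [2] recovers the utility *values*.

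Two special cases of the first result are classical. If one of the utility functions is additive, it reduces to Fréchet's functional equation [10]. If all of them are multivariate polynomials, it follows from the polynomial form of Lüroth's theorem [18, Chapter 1]. For arbitrary tables we combine two tools. One is a dimension bound obtained from a differential equation, in the manner of the rank bounds of web geometry [3]. The other is the observation that the degree of $\int v\,du$ is at most the sum of the degrees of $u$ and $v$. Such integrals are the simplest of Chen's iterated integrals [7], which are also related to composition in the centre problem for differential equations [5].

Section 2 gives definitions and examples, and Section 3 develops the two tools. We prove the exact uniqueness results in Section 4, treat Boolean domains in Section 5, and conclude in Section 6.

## 2 GAI-DECOMPOSITIONS

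Let $X=\{X_1,\dots,X_n\}$ be a set of variables with domains $D_1,\dots,D_n$, and let $\chi=D_1\times\cdots\times D_n$ be the set of objects. Until Section 5, each $D_i$ is an open real interval. We write $o[Z]$ for the projection of an object $o$ onto $Z\subseteq X$. A *ranking* is a complete pre-order $\succeq$ on $\chi$. A function $u$ is a *utility function* for $\succeq$ if $o\succeq o'\Leftrightarrow u(o)\ge u(o')$, and we then write $\succeq_u$ for $\succeq$.

**Definition 1** (degree). *A GAI-decomposition of $f:\chi\to\mathbb R$ is an expression $f(o)=\sum_j f_j(o[Z_j])$. The $f_j$ are its tables and the $Z_j$ its scopes. The function $f$ has degree at most $k$ if it has a decomposition with $|Z_j|\le k$ for all $j$. A ranking has degree at most $k$ if one of its utility functions does. A decomposition refines another one if each of its scopes is contained in a scope of the other.*

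Throughout, $k\ge1$, and "smooth" means $C^\infty$. We write $\partial_i$ for the derivative with respect to $X_i$, and $\partial_Z=\prod_{X_i\in Z}\partial_i$. The following facts come from the canonical decomposition of [9].

**Lemma 1.** *(i) If $f$ has degree at most $d$ and is Borel and locally bounded, then its tables can be chosen Borel and locally bounded.*

*(ii) A smooth $f$ has a decomposition whose scopes are the maximal sets $Z$ with $\partial_Zf\not\equiv0$, and it refines every decomposition of $f$. In particular, $f$ has degree at most $d$ iff $\partial_Zf\equiv0$ whenever $|Z|=d+1$.*

*Proof.* Fix $a\in\chi$ and let
$$f_Z(o)=\sum_{Y\subseteq Z}(-1)^{|Z\setminus Y|}f(o[Y],a[X\setminus Y]).$$
Möbius inversion gives $f=\sum_Zf_Z$. A table which ignores a variable of $Z$ contributes $0$ to $f_Z$, which proves (i).

Let $f$ be smooth. Then $f_Z$ is an integral of $\partial_Zf$ over a box, so it vanishes if $\partial_Zf\equiv0$. Conversely, if $Z$ lies in no scope of some decomposition, then $f_Z\equiv0$ for every $a$. Differentiating at $o=a$ gives $\partial_Zf\equiv 0$. □

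**Definition 2** (regularity). *Let $N\ge1$. A ranking is $N$-regular if it has a smooth utility function $t$ such that every indifference class contains an object at which at least $N$ of the derivatives $\partial_it$ are nonzero. It is moreover called analytic if this $t$ can be chosen real-analytic.*

For instance, a smooth utility function with positive partial derivatives defines an $n$-regular ranking. The function $t$ itself need not have small degree.

**Example 1.** *Let $r=X_1+\dots+X_n$. For every increasing polynomial $P$ of degree at most $k$, the function $P(r)$ has degree at most $k$ and induces the same ranking as $r$.*

**Example 2.** *Arrange $k^2$ variables with domain $(0,\infty)$ in a square, and let*
$$u=\prod_{a=1}^k\ \sum_{b=1}^kX_{ab},\qquad v=\log u=\sum_{a=1}^k\log\sum_{b=1}^kX_{ab}.$$
*Both functions have degree $k$, and they induce the same $k^2$-regular ranking. The scopes of $u$ take one variable from each row, whereas those of $v$ are the rows. As $u$ and $\log u$ are algebraically independent, they are not polynomials in a common function.*

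We shall see that the behaviour of Example 2 is impossible with more than $4k^2$ relevant variables.

## 3 THE SPACE OF RESCALINGS

Fix an $N$-regular ranking, and let $t$ be as in Definition 2. Then $I=t(\chi)$ is an open interval, and every utility function has the form $\psi\circ t$ with $\psi$ strictly increasing. We drop monotonicity in order to get a vector space.

**Definition 3** (rescalings). *$W_d$ is the space of all smooth $\psi:I\to\mathbb R$ such that $\psi\circ t$ has degree at most $d$.*

**Proposition 1.** *Let $d<N$. Then $\dim W_d\le d+1$, and the zeros of a nonzero element of $W_d$ have finite order, hence are isolated. Moreover, every utility function of degree at most $d$ is $\psi\circ t$ for some $\psi\in W_d$.*

*Proof.* Let $\tau_0\in I$. Choose an object $o_0$ with $t(o_0)=\tau_0$, and a set $Z$ of $d+1$ variables with $\partial_it(o_0)\ne0$. The chain rule gives
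$$\partial_Z(\psi\circ t)=\sum_{j=1}^{d+1}b_j\cdot(\psi^{(j)}\circ t),\qquad b_{d+1}=\prod_{X_i\in Z}\partial_it,\tag{1}$$
where the $b_j$ are smooth and do not depend on $\psi$. Restrict (1) to a smooth path through $o_0$ parametrised by the value of $t$. It follows that near $\tau_0$, every $\psi\in W_d$ satisfies a linear differential equation of order $d+1$ with nonvanishing leading coefficient.

The set where $\psi,\psi',\dots,\psi^{(d)}$ all vanish is therefore open. It is also closed, so it is empty unless $\psi=0$. This proves the first two claims.

Now let $\psi\circ t$ be any utility function of degree at most $d$. As $\psi$ is increasing, Lemma 1(i) shows that $\partial_Z(\psi\circ t)=0$ in the sense of distributions. Near $o_0$ we can use $t$ as one coordinate of a system $(\tau,y)$, and (1) remains valid for distributions. Integrating it against a nonnegative bump function of $y$ gives a linear differential equation for $\psi$, with smooth coefficients and nonvanishing leading coefficient. Distributional solutions of such an equation are smooth. So $\psi$ equals a smooth function almost everywhere near $\tau_0$, and hence everywhere near $\tau_0$, by monotonicity. □

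For $d=1$ this is affine uniqueness for $2$-regular rankings. Example 1 shows that the bound $d+1$ is attained. From now on we identify $\psi$ with $\psi\circ t$.

**Lemma 2.** *If $f\in W_a$ and $g\in W_b$, then $fg$ and every primitive $\int f\,dg$ belong to $W_{a+b}$.*

*Proof.* Let $s'=fg'$. On $\chi$ we have $\partial_is=f\,\partial_ig$. For $|Z|=a+b+1$ and $X_i\in Z$, it follows that
$$\partial_Zs=\sum_{Y\subseteq Z\setminus\{X_i\}}\partial_Yf\cdot\partial_{Z\setminus Y}g.$$
Each term vanishes, since $|Y|>a$ or $|Z\setminus Y|>b$. Finally, $fg=\int f\,dg+\int g\,df$ up to a constant. □

**Lemma 3.** *Let $N>4k^2$ and $u,v\in W_k$. Then $F(u,v)=0$ on $I$ for some irreducible $F\in\mathbb C[U,V]$ of degree less than $2k$.*

*Proof.* The $2k^2+k$ monomials $u^av^b$ with $a+b<2k$ lie in $W_{k(2k-1)}$, whose dimension is at most $2k^2-k+1$. So a nonzero polynomial of degree less than $2k$ vanishes at $(u,v)$. By Proposition 1, applied to real and imaginary parts, each of its irreducible factors either vanishes identically at $(u,v)$ or has isolated zeros in $I$. One of them must vanish identically. □

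## 4 UNIQUENESS

By Lemma 3, two utility functions of degree at most $k$ trace an algebraic curve. If this curve has no polynomial parametrisation, we find a transcendental integral $\int A(u,v)\,du$ with $A$ of small degree. Lemma 2 then produces more independent functions than Proposition 1 allows.

### 4.1 Integrals on a Curve

Let $C$ be a smooth projective complex curve of genus $g$, with function field $K$. For a divisor $\Delta$, let $L(\Delta)$ be the space of functions $f\in K$ with $\operatorname{div}f\ge-\Delta$. Suppose that $u\in K$ has polar divisor $\Delta$, of degree $e\ge1$, that $v\in L(\Delta)$, and that $K=\mathbb C(u,v)$.

Let $F(u,V)$ be the minimal polynomial of $v$ over $\mathbb C(u)$. It is monic of degree $e$ in $V$. Since $v$ is finite where $u$ is, and $v=O(|u|)$ at the poles of $u$, $F$ is a polynomial of total degree $e$. Write
$$c=\frac{\partial F}{\partial V}(u,v)\neq 0,\qquad \frac{F(u,V)}{V-v}=\sum_{b=0}^{e-1}c_bV^b.$$
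Here $c_b$ is a polynomial in $u,v$ of degree at most $e-1-b$. If $\operatorname{Tr}$ is the trace from $K$ to $\mathbb C(u)$, then Lagrange interpolation at the conjugates of $v$ gives the classical formula
$$f\,c=\sum_{b=0}^{e-1}\operatorname{Tr}(fc_b)\,v^b\qquad(f\in K).\tag{2}$$

A differential is *exact* if it equals $dy$ for some $y\in K$.

**Proposition 2.** *(i) If $A(u,v)\,du$ is exact for every polynomial $A$ of degree less than $e$, then $u$ has only one pole.*

*(ii) If the same holds for every $A$ of degree less than $2e$, then moreover $g=0$.*

*Proof.* (i) Suppose that $u$ has a pole $p$ of order $m<e$. For $|u|$ large, let $v_1,\dots,v_m$ be the values of $v$ at the $m$ points near $p$ with this value of $u$. For $1\le b\le m$, the sum $T_b=\sum_jv_j^b$ is a Laurent series in $1/u$, and $T_b=O(|u|^b)$.

Up to sign, the residue of $u^av^b\,du$ at $p$ is the coefficient of $u^{-a-1}$ in $T_b$. This residue is zero for $0\le a\le e-1-b$. Therefore
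$$T_b=(\text{a polynomial in }u\text{ of degree at most }b)+O(|u|^{b-e-1}).$$
By Newton's identities, the $b$-th elementary symmetric function of $v_1,\dots,v_m$ has the same form. Replace each coefficient of $\prod_j(V-v_j)$ by its polynomial part. We get a polynomial $G(U,V)$ of total degree $m$, monic of degree $m$ in $V$, such that $G(u,v)=O(|u|^{m-e-1})$ near $p$.

Thus $G(u,v)$ vanishes at $p$ to order at least $m(e+1-m)$. It belongs to $L(m\Delta)$, so it has at most $m(e-m)$ poles, counted with multiplicity. Hence $G(u,v)=0$. This is impossible, since $v$ has degree $e>m$ over $\mathbb C(u)$.

(ii) By (i), $\Delta=ep$ for a point $p$. If $e=1$ then $g=0$, so let $e\ge2$ and put $M=e(e-1)$. Let $\Omega$ be the space of differentials which are regular outside $p$ and have a pole of order at most $M+1$ at $p$. By the Riemann–Roch theorem, $\dim\Omega=M+g$.

We first show that $c\,\omega$ is exact for every $\omega\in\Omega$. Put $f=\omega/du$. The trace of a differential is regular at any point over which the differential has no pole. Applying this to $c_b\omega$ shows that $\operatorname{Tr}(fc_b)$ is a polynomial in $u$. Since $du$ has a pole of order $e+1$ at $p$, we have $f=O(|u|^{e-2})$ there. So this polynomial has degree at most $2e-3-b$. By (2), $c\,\omega=A(u,v)\,du$ with $\deg A\le2e-3$, and this is exact by assumption.

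Consequently the space $Y=\{y\in K\mid dy\in c\,\Omega\}$ has dimension $M+g+1$. We now bound this dimension from above. The function $c$ is regular outside $p$, and its pole order at $p$ is some $\mu$ with $0\le\mu\le M$. Let $E$ be its divisor of zeros, of degree $\mu$, and let $E_0$ be the sum of its $\nu\le\mu$ distinct zeros.

Every $y\in Y$ belongs to $L((M+\mu)p)$. If $y$ vanishes at a zero of $c$ of order $a$, then it vanishes there to order at least $a+1$. So the elements of $Y$ which vanish on $E_0$ lie in $L((M+\mu)p-E-E_0)$. This divisor has degree $M-\nu\ge0$, so the space has dimension at most $M-\nu+1$. Hence
$$M+g+1=\dim Y\le\nu+(M-\nu+1),$$
and $g=0$. □

### 4.2 Polynomial Uniqueness

**Theorem 1.** *Let $\succeq$ be an $N$-regular ranking of degree at most $k$, with $N>4k^2$. There are a smooth utility function $r$ for $\succeq$ and an integer $1\le e<2k$ such that every utility function for $\succeq$ of degree at most $k$ equals $P(r)$, for some real polynomial $P$ of degree at most $e$. If also $N>k^3$, then $e\le k$.*

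*Proof.* We construct a curve from $W_k$, show that it is a line, and extend its coordinate to all of $I$.

*The curve.* By Proposition 1, $W_k$ has finite dimension and contains a strictly increasing function $w_0$. By Lemma 3, each element of a basis of $W_k$ is a continuous algebraic function of $w_0$. So there is an open interval $J\subseteq I$ on which all elements of $W_k$ are analytic functions of $w_0$. Their restrictions to $J$ generate over $\mathbb C$ an integral domain, whose field of fractions $K$ has transcendence degree $1$. Let $C$ be the smooth projective curve with function field $K$, and let $\Delta$ be the least divisor with $W_k\subseteq L(\Delta)$.

Choose $u\in W_k$ with polar divisor $\Delta$, and then $v\in W_k$ with $K=\mathbb C(u,v)$. Each choice only has to avoid finitely many proper subspaces. We are now in the setting of Section 4.1, with $e=\deg\Delta$. Lemma 3 gives $e<2k$.

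*The curve is a line.* Suppose that $A(u,v)\,du$ is not exact, for some $A$ of degree less than $2e$. Let $s$ be a primitive of it on $I$. By Lemma 2, $s\in W_{2ek}\otimes\mathbb C$. On $J$, the function $s$ is transcendental over $K$, since otherwise the average of its conjugates would be a primitive in $K$. Hence the functions
$$u^av^bs^j\qquad(a,j\ge 0,\quad 0\le b<e,\quad a+b+2ej\le4k)$$
are linearly independent. They all lie in $W_{4k^2}\otimes\mathbb C$.

Those with $a+b+2ej=i$ correspond to the integers of $[0,i]$ whose residue modulo $2e$ is less than $e$. There are at least $(i+1)/2$ such integers. Therefore
$$\dim W_{4k^2}\ge\sum_{i=0}^{4k}\frac{i+1}{2}=4k^2+3k+\frac12>4k^2+1,$$
which contradicts Proposition 1.

By Proposition 2, $C$ has genus $0$ and $\Delta=ep$ for a single point $p$. The space $L(p)$ has dimension $2$. It is stable under complex conjugation, because $p$ is the only pole of the real function $u$. So it contains a nonconstant real function $r$. On $J$, every $w\in W_k\subseteq L(ep)$ equals $P_w(r)$, where $P_w$ is a real polynomial of degree at most $e$ which depends linearly on $w$. Moreover $\deg P_u=e$. Applying (2) to $r$ and taking real parts, we obtain
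$$r\,c=B(u,v)\tag{3}$$
for a real polynomial $B$ of degree at most $e$.

*Extension to $I$.* Let $w\in W_k$. By Lemma 3, the image of $I$ under $(u,w)$ lies in an irreducible complex plane curve. This curve shares infinitely many points with the closed irreducible curve $\{(P_u(z),P_w(z))\mid z\in\mathbb C\}$, so the two coincide.

Fix $\tau\in I$. We have just shown that $W_k$ is the union of the subspaces $\{w\mid w(\tau)=P_w(z)\}$, where $z$ ranges over the finitely many roots of $P_u(z)=u(\tau)$. One of these subspaces must be all of $W_k$. Since (3) is a polynomial identity in $r$, the corresponding $z$ satisfies $z\,c(\tau)=B(u(\tau),v(\tau))$.

Define $r=B(u,v)/c$ wherever $c\ne0$ in $I$. At these points, $w=P_w(r)$ for all $w\in W_k$. The zeros of $c\in W_{(e-1)k}$ have finite order by Proposition 1, and $r$ is bounded near them because $P_u(r)=u$. Hence $r$ extends smoothly to $I$, and the identities hold everywhere. As $w_0=P_{w_0}(r)$ is injective, $r$ is strictly monotone. After a change of sign if necessary, it is a utility function.

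Finally, suppose that $N>k^3$ and $e>k$. The monomials $u^av^b$ with $b\le k$ and $a+b\le k^2$ are then independent elements of $W_{k^3}$. There are $k^3+1+k(k+1)/2$ of them, which again contradicts Proposition 1. □

By Example 2, the hypothesis $N>4k^2$ cannot be weakened to $N\ge k^2$. By Example 1, the bound $e\le k$ cannot be improved.

For $k=2$, the exact threshold is $N=5$. Indeed, $N\ge5$ gives $\dim W_4\le5$. The six monomials of degree at most $2$ in two elements of $W_2$ are then dependent, so Lemma 3 holds with $\deg F\le2$. Thus $e\le2$ and $g=0$. If $u$ had two poles, Proposition 2(i) would give a transcendental $s\in W_4\otimes\mathbb C$, and $1,u,v,u^2,uv,s$ would be independent. The extension to $I$ is unchanged, and Example 2 excludes $N=4$.

### 4.3 Affine Uniqueness

Theorem 1 does not bound the degree of $r$ itself. Example 1 suggests that it should be at most $k/e$, but a few variables may behave differently from the others.

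**Example 3.** *On positive domains, with $n$ large, let $r=\sqrt{X_1+X_2}\,(X_3+\dots+X_n)$. Both $r$ and $r^2$ have degree $3$. Once $X_1$ and $X_2$ are fixed, $r$ has degree $1$.*

**Theorem 2.** *For every $k$ there is an integer $h(k)$ with the following property. Let $\succeq$ be an analytic $N$-regular ranking of degree at most $k$, with $N>4k^2$, and let $r,e$ be as constructed for Theorem 1. Then there is a set $H$ of at most $h(k)$ variables such that, for every assignment to $H$, $r$ has degree at most $k/e$ in the remaining variables.*

We use two published results.

- **Pouzet [17].** For all $a,b\ge1$ there is an integer $T$ with the following property. Let $E$ be a finite set with $|E|\ge a+b$. Let $F,G$ be complex functions on its $a$-subsets and $b$-subsets respectively, neither identically zero. Suppose that $\sum_{Y\subseteq Z,|Y|=a}F(Y)G(Z\setminus Y)=0$ for every $(a+b)$-subset $Z$. Then some set of at most $T$ elements meets every subset on which $F$ or $G$ is nonzero.
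- **Seidenberg [19].** Let $\mathcal A$ be an integral domain containing $\mathbb Q$. Call an element $y$ of its field of fractions *quasi-integral* if there is a nonzero $q\in\mathcal A$ with $qy^j\in\mathcal A$ for all $j\ge 0$. Then every derivation of $\mathcal A$ maps quasi-integral elements to quasi-integral elements.

*Proof of Theorem 2.* Suppose that for every $m$ there is an instance for which no set of at most $m$ variables works. We may assume that $e$ is the same in all of them. Fix a nonprincipal ultrafilter, and let $\mathcal O$ be the ultraproduct of the rings of real-analytic functions on their sets of objects. It is an integral domain. Let $X^*$ be the ultraproduct of their sets of variables. The elements of $X^*$ define commuting derivations of $\mathcal O$.

In each instance, $u$ and $v$ are analytic, because the differential equations in Proposition 1 have analytic coefficients. So is the locally bounded quotient $r$ defined on $I$ by (3). These functions therefore define elements $u,v,r$ of $\mathcal O$.

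For nonzero $f\in\mathcal O$, define the *essential degree*
$$\operatorname{ed}(f)=\min_{H}\ \sup\{|Z|\mid Z\subseteq X^*\setminus H,\ \partial_Zf\ne0\},$$
where $H$ and $Z$ range over finite subsets of $X^*$. Put $\operatorname{ed}(0)=-\infty$. The elements with $\operatorname{ed}(f)<\infty$ form a ring $\mathcal A$, which is stable under all the derivations. We have $\operatorname{ed}(u),\operatorname{ed}(v)\le k$, and every nonzero element of $\mathcal A$ has nonnegative essential degree. Clearly $\operatorname{ed}(f+g)\le\max(\operatorname{ed}f,\operatorname{ed}g)$.

We claim that $\operatorname{ed}(fg)=a+b$ for nonzero $f,g\in\mathcal A$, where $a=\operatorname{ed}(f)$ and $b=\operatorname{ed}(g)$. The Leibniz rule gives the upper bound. Take $H$ attaining the minimum for $f$, $g$ and $fg$. For every set $Z$ of size $a+b$ outside $H$,
$$\partial_Z(fg)=\sum_{Y\subseteq Z,\ |Y|=a}\partial_Yf\cdot\partial_{Z\setminus Y}g.\tag{4}$$
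If $a=0$ or $b=0$, one of these sums is nonzero because $\mathcal O$ is a domain.

Otherwise, minimality of $a$ gives arbitrarily many disjoint $a$-sets $Y$ outside $H$ with $\partial_Yf\ne0$. Let $E$ be the union of more than $T+b$ of them and of one $b$-set outside $H$ on which the derivative of $g$ is nonzero. The finitely many derivatives involved generate a field which embeds in $\mathbb C$. By Pouzet's result, (4) is nonzero for some $Z\subseteq E$. This proves the claim.

Thus $-\operatorname{ed}$ extends to a valuation on the field of fractions of $\mathcal A$. By (3), $r=f/c$, where $f=B(u,v)$ and $c$ belong to $\mathcal A$. If $\operatorname{ed}(r)>0$, then $u=P_u(r)$ gives $\operatorname{ed}(u)=e\operatorname{ed}(r)$. So in all cases $\operatorname{ed}(r)\le k/e$.

Choose $H$ attaining the minimum for $f$ and $c$. For finite $Y$ outside $H$, using the set $H\cup Y$ shows that $\operatorname{ed}(\partial_Yf)\le\operatorname{ed}(f)-|Y|$, and likewise for $c$. Differentiating $f=cr$ and using induction on $|Z|$, we get
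$$\operatorname{ed}(\partial_Zr)\le\operatorname{ed}(r)-|Z|\qquad(Z\subseteq X^*\setminus H\text{ finite}).$$
For $|Z|=\lfloor k/e\rfloor+1$, the right-hand side is negative.

On the other hand, $P_u(r)=u$ shows that $r$ is integral over $\mathcal A$, hence quasi-integral. By Seidenberg's result, so is $\partial_Zr$. If $\partial_Zr$ were nonzero, the nonzero elements $q(\partial_Zr)^j$ of $\mathcal A$ would have negative essential degree for large $j$. Hence $\partial_Zr=0$ for all $Z$ of this size outside $H$.

By Łoś's theorem, the same holds, with a set of $|H|$ variables, in infinitely many of the instances. By Lemma 1 this contradicts their choice. □

**Corollary 1.** *Let $\succeq$ be as in Theorem 2. Suppose that every set of at most $h(k)$ variables has an assignment under which the remaining ranking does not have degree at most $k/2$. Then the utility function of degree at most $k$ is unique up to a positive affine map. Moreover, one of its decompositions refines all decompositions of degree at most $k$ which represent $\succeq$.*

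*Proof.* Theorem 2 forces $e=1$. Now apply Theorem 1 and Lemma 1(ii). □

## 5 BOOLEAN DOMAINS

We now turn to the setting of [2], with $\chi=\{-1,1\}^n$. On a finite domain, exact uniqueness cannot be expected, since small changes to the tables preserve a strict ranking. Approximate uniqueness also needs an assumption: the weights $2^{-i}$ and $3^{-i}$ give quite different additive representations of the lexicographic ranking. The obstacle there is that single variables decide many comparisons.

All probabilities and norms on $\chi$ refer to the uniform distribution. A function is *normalised* if it has mean $0$ and variance $1$. The object obtained from $o$ by flipping $X_i$ is written $o^i$.

**Definition 4** (distance, influence). *Draw $o,o'$ independently. The distance between two rankings is the probability that they put different relations ($\succ$, $\sim$ or $\prec$) between $o$ and $o'$. The influence of $X_i$ on a ranking is the probability that it puts different relations on the pairs $(o,o')$ and $(o^i,o')$.*

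**Theorem 3.** *For all $k$ and $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$, independent of $n$, with the following property. Let $\succeq$ be a ranking on $\{-1,1\}^n$ on which every variable has influence at most $\delta$. Let $\mathcal U$ be the set of normalised functions $u$ of degree at most $k$ such that $\succeq_u$ is within distance $\delta$ of $\succeq$, and assume $\mathcal U\ne\emptyset$. Then there are an integer $1\le e\le k$ and a normalised function $r$ of degree at most $k/e$ such that:*

- *$\succeq_r$ is within distance $\varepsilon$ of $\succeq$;*
- *every $u\in\mathcal U$ satisfies $\|u-P(r)\|_2\le\varepsilon$ for some polynomial $P$ of degree at most $e$, which is the identity if $e=1$.*

Functions of degree at most $k$ are multilinear polynomials of degree at most $k$, so they can also be evaluated at Gaussian vectors. We use the following facts about such polynomials.

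- **Hypercontractivity [16, Theorem 9.21].** $\|u\|_q\le(q-1)^{k/2}\|u\|_2$ for $q\ge2$.
- **Anticoncentration [6].** If $u$ is normalised and $G$ is standard Gaussian, then $\Pr[|u(G)-\theta|\le\alpha]=O(k\alpha^{1/k})$, uniformly in $\theta$.
- **Invariance [14].** Let $\mathbf u_m$ be tuples of a fixed number of normalised polynomials, with $\max_i\mathbb E|\mathbf u_m(o)-\mathbf u_m(o^i)|^2\to0$. Fix $\lambda\in[0,1)$. Let $(o,o')$ be uniform objects and $(G,G')$ standard Gaussian vectors, each pair having independent coordinate pairs with correlation $\lambda$. Then $(\mathbf u_m(o),\mathbf u_m(o'))$ and $(\mathbf u_m(G),\mathbf u_m(G'))$ have the same limits in law. This is the invariance principle for orthonormal ensembles, applied to linear combinations of the components.

Gaussian polynomials with a singular joint law are known to be algebraically dependent [15]. We need a polynomial parametrisation for a limit of such laws, and we get it by restricting to a random sphere.

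*Proof of Theorem 3.* Suppose that there is a counterexample $(\succeq_m,\mathcal U_m)$ for each $\delta=1/m$ with $m$ large. All limits are taken along a fixed nonprincipal ultrafilter. Consider finitely many sequences $u^0_m,\dots,u^p_m\in\mathcal U_m$, and write $\mathbf u_m$ for the tuple.

*Small influences.* We first check the hypothesis of the invariance principle. For $u\in\mathcal U_m$, every variable has influence at most $3/m$ on $\succeq_u$. Suppose that $\|u(o^i)-u(o)\|_2\ge2\alpha>0$. By hypercontractivity, the Paley–Zygmund inequality and symmetry, $u(o^i)\ge u(o)+\alpha$ with probability at least $9^{-k}/4$.

By Chebyshev's inequality, on at least half of this event both values lie in a bounded interval depending only on $k$. Using a grid of step $\alpha$, we find $\theta$ such that the set $E=\{o\mid u(o)<\theta\le u(o^i)\}$ has probability at least some $\beta(k,\alpha)>0$. For $o,o'\in E$ with $u(o)\le u(o')$, flipping $X_i$ in $o$ changes the comparison. Hence $3/m\ge\beta^2/2$, which fails for large $m$.

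Let $\mu$ be the limit law of $\mathbf u_m$, which is thus the same for Boolean and Gaussian inputs. Its marginals have no atoms, by anticoncentration. Its support $\Gamma$ is a chain for the componentwise order, since two incomparable points would keep two of the rankings $\succeq_{u_m^a}$ at positive distance in the limit. In particular, the sum of the coordinates is injective on $\Gamma$.

*A polynomial curve.* Let $G_1,G_2,G_3$ be independent standard Gaussian vectors, and let $S$ be the unit sphere of $\mathbb R^3$. The random maps
$$z\mapsto\mathbf u_m(z_1G_1+z_2G_2+z_3G_3)\qquad(z\in S)$$
have bounded second moments in a fixed finite-dimensional space. So they converge in law to a random polynomial map $f=(f^0,\dots,f^p)$ on $S$, of degree at most $k$. Each $f(z)$ has law $\mu$, and the values at two orthogonal points are independent. Almost surely, $f(S)\subseteq\Gamma$ and $f^0$ is nonconstant.

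Fix such a realisation. Any two of its components have an image with empty interior, so $df$ has rank at most $1$. The Zariski closure of $f(S)$ is therefore an irreducible curve $C$. Through each point of the complex sphere $\sum z_j^2=1$ pass two affine lines which lie in the sphere and span its tangent plane. So $f$ is nonconstant on some such line. The normalisation of $C$ is thus dominated by an affine line, and is itself an affine line.

Since $C$ is defined over $\mathbb R$, its normalisation map can be written $\pi=(P_0,\dots,P_p)$ with real polynomials $P_a$. The map $\pi$ is injective outside a finite set. As the complex sphere is smooth, $f=\pi\circ g$ for a unique polynomial function $g$ on it, and $g$ is real by uniqueness. Degrees of polynomial functions on $S$ add under multiplication, because $\sum z_j^2$ is irreducible. With $e=\max_a\deg P_a$, we obtain $1\le\deg g\le k/e$.

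The polynomial $P_0$ is strictly monotone on the interval $g(S)$. Otherwise, uncountably many values would each be the first coordinate of two distinct points of $\Gamma$. This is impossible in a chain, as the corresponding open intervals of coordinate sums would be disjoint.

Next we show that $C$ does not depend on the realisation. The connected set $f(S)$ contains every point of $\Gamma$ between $f(1,0,0)$ and $f(0,1,0)$, which are independent samples from $\mu$. So $\mu(f(S))>0$ almost surely, and $\mu(f(S))$ exceeds any given number less than $1$ with positive probability. After discarding a null set, any two realisations therefore have images which both meet the image of a third one in an infinite set. Their curves coincide, and we can use one map $\pi$ for all of them.

The corresponding intervals $g(S)$ overlap in the same way. Their union is an interval on which $P_0$ is strictly monotone. Change the parameter affinely so that $P_0$ is increasing there and $g(z)$ has mean $0$ and variance $1$. Let $\varphi$ be the inverse of $P_0$ on this interval, extended continuously by constants if necessary. Then $\varphi$ has at most linear growth, $g=\varphi(f^0)$, and
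$$y_a=P_a(\varphi(y_0))\quad\text{for }\mu\text{-almost all }y.\tag{5}$$

*Back to the cube.* Put $\rho_m=\varphi(u^0_m)$. All moments of $\rho_m$ and $\mathbf u_m$ are bounded, by hypercontractivity. So (5) gives $\|u^a_m-P_a(\rho_m)\|_2\to0$.

Let $w_j$ be the limit of the squared norm of the homogeneous part of degree $j$ in the multilinear expansion of $\rho_m$. For $\lambda$-correlated objects with $\lambda\in[0,1)$, invariance gives
$$\sum_jw_j\lambda^j=\lim_m\mathbb E[\rho_m(o)\rho_m(o')]=\mathbb E[g(z)g(z')],\qquad\langle z,z'\rangle=\lambda.$$
For fixed $z$, the right-hand side is a polynomial of degree at most $k/e$ in $z'\in S$, invariant under rotations about $z$. It is therefore a polynomial of degree at most $k/e$ in $\lambda$, with value $1$ at $\lambda=1$. Hence $\sum_{j\le k/e}w_j=1=\lim\|\rho_m\|_2^2$.

Let $r_m$ be the normalised truncation of $\rho_m$ to degree $\lfloor k/e\rfloor$. Then $\|r_m-\rho_m\|_2\to0$. As the moments of $r_m$ are bounded too,
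$$\|u^a_m-P_a(r_m)\|_2\to0.\tag{6}$$
The pair $(u^0_m,r_m)$ converges in law to $(y_0,\varphi(y_0))$. Here $y_0$ has no atoms, and $\varphi$ is strictly increasing on an interval of full measure. So the distance between $\succeq_{r_m}$ and $\succeq_m$ tends to $0$. If $e=1$, each $P_a$ is affine and increasing and preserves normalisation, so it is the identity.

*One parameter for all of $\mathcal U_m$.* Fix the sequence $u^0_m$. Among the finite families starting with it, choose one which maximises $\deg P_0$ and, subject to this, maximises $e$. Both numbers are at most $k$.

Add any further sequence $u_m\in\mathcal U_m$. The projection from the new curve onto the old one lifts to their normalisations, so the old parameter is a polynomial $Q$ in the new one. This multiplies $\deg P_0$ by $\deg Q$, so $Q$ is affine by maximality. As both parameters are normalised and increase with $y_0$, they are equal. By maximality again, $e$ is unchanged. Hence (6) holds for $u_m$, with the same $r_m$ and a polynomial of the form required by the theorem.

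But $\succeq_m$ is a counterexample. So for all $m$ in some set of the ultrafilter, we can choose $u_m\in\mathcal U_m$ at distance more than $\varepsilon$ from every such polynomial in $r_m$. This is a contradiction. □

**Corollary 2.** *Let $\delta$ be as in Theorem 3, and let $u^*$ be a normalised function of degree at most $k$. Suppose that all influences on $\succeq_{u^*}$ are at most $\delta$, and that $\succeq_{u^*}$ is at distance more than $\varepsilon$ from every ranking of degree at most $k/2$. Then every function of degree at most $k$ whose ranking is within distance $\delta$ of $\succeq_{u^*}$ is, once normalised, within $2\varepsilon$ of $u^*$ in $L^2$.*

*Proof.* Such a function is nonconstant, since the constant ranking has degree $0$. Theorem 3 applies and forces $e=1$, so both normalised functions are within $\varepsilon$ of $r$. □

For fixed $k$ and $\varepsilon$, the PAC-learner of [2] reaches distance $\delta$ with high probability in time polynomial in $n$, given uniformly drawn comparisons. Under the assumptions of Corollary 2, it therefore recovers the normalised utility function up to error $2\varepsilon$, whichever solution of its linear program it returns.

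## 6 CONCLUSION

We have extended the uniqueness theorem for additive utility to GAI-decompositions of any fixed degree $k$, for smooth rankings. With $k^2$ variables, two representations of a ranking may be related by a transcendental map and have incomparable scopes. For $N$-regular rankings with $N>4k^2$, they are polynomials in a common utility function. For analytic rankings, and approximately for Boolean rankings with small influences, even this freedom requires the ranking to have a much simpler description, of degree at most $k/2$ in the sense of Theorems 2 and 3. This gives a reason, besides compactness, to learn with a small degree: it makes the learnt values meaningful.

Several questions remain. The least $N$ for which the first statement of Theorem 1 holds lies between $k^2+1$ and $4k^2+1$. It equals the lower bound for $k=1$ and $k=2$, and we do not know whether it always does. Debreu's theorem needs only continuity, whereas Proposition 1 uses smoothness of the ranking. Finally, $h(k)$ and $\delta(k,\varepsilon)$ come from compactness arguments, and our proofs give no explicit values for them. A good bound on $\delta$ would turn Corollary 2 into a usable sample size.
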